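# A Short Proof of Truthfulness for the Shapley Value with Execution Verification and Bonus under Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Huang, Cohen and Grinshpoun introduced SEVB, a mechanism that shares the reward of a project among players whose execution time distributions are private. Their main theorem says that SEVB is incentive compatible. We give a short proof under the dominance condition used in their argument: a player assigned in the grand coalition is at least as useful as her competitors in every sub-coalition. The proof consists of one payment bound and one line of inequalities, and it covers arbitrary misreports and arbitrary tie-breaking. We also show that it is not enough to assume that the assigned players have the highest Shapley values in their groups. Finally, we give a counterexample to the original bound on the total reward, and prove a replacement that is asymptotically tight for any fixed number of tasks.

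## Introduction

The Shapley value divides a reward according to what each player adds to the coalitions of the others (Shapley 1953). When these contributions are computed from reports, players may profit by exaggerating. Zhao et al. (2019; 2020) studied this difficulty for a sequence of tasks with a common deadline. Their mechanism is the *Shapley value with execution verification and bonus* (SEVB). It pays an assigned player according to her observed execution time, and it pays an unassigned player as if she were a copy of the player who received her task.

Their main result is that SEVB is incentive compatible (Theorem 2 of the 2019 version, whose numbering we use). The proof first analyses an auxiliary mechanism. It then branches on whether the player is assigned when truthful, whether she is assigned after misreporting, and whether her marginal contribution in a permutation is zero.

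In this paper, we replace that analysis with a single observation. *Whatever a player reports, she earns in expectation at most what the recipient of her task would contribute in her position, and a truthful report earns exactly that.* She therefore wants the task to go to the most useful member of her group. Under dominance, telling the truth achieves this.

The hypothesis needs a comment. Zhao et al. state their standing assumption as a ranking of Shapley values. They explain it as implying that the assigned player is also better in sub-coalitions, and their permutation-by-permutation proof uses this second property, which we call dominance. We show that dominance is strictly stronger and that the theorem is false under the ranking alone. We prove the full theorem under dominance, and we record separately what we can prove from the ranking. The same observation also lets us correct their bound on the total reward.

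### Related Work

The closest work is that of Zhao et al. (2019), to whom the model, the mechanism and the statement of the main theorem are due. We know of no proof of that theorem other than theirs.

Payments based on observed execution go back to Nisan and Ronen (2001) and, for uncertain execution, to Porter et al. (2008). Our treatment of an assigned player is the argument of Groves (1973) with such verification. Zhao et al. apply it to the grand coalition in their Theorem 4, and we apply it to every coalition. Averaging truthful marginal payments with Shapley weights also appears in Conitzer (2009) and in Greco and Scarcello (2014).

The fact that a copy adds nothing to a coalition containing the original is called replication redundancy by Han et al. (2020). Our contribution is to use this fact to put the two payment rules of SEVB into one formula, so that the different kinds of deviation need no separate comparisons.

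## The Model

There are $m$ tasks to be executed in sequence, with a deadline $d$. The players $N=\{1,\dots,n\}$ are partitioned into $m$ nonempty groups, one for each task. The execution time of player $i$ has distribution $f_i$ on the positive integers, and the times are independent. We write $f=(f_i,f_{-i})$ for a profile. We write $S+j$ for $S\cup\{j\}$, **also when $j\in S$**.

A *team* consists of exactly one player from each group. Let $p(A,f)$ be the probability under $f$ that the total time of team $A$ is at most $d$. The value of a coalition $S$ is

$$v(S,f)=\max\{p(A,f): A\subseteq S \text{ is a team}\},$$

and $\pi_S^f$ denotes a maximizing team, with ties broken arbitrarily. If $S$ contains no team, we set $\pi_S^f=\emptyset$ and $v(S,f)=p(\emptyset,\cdot)=0$. We abbreviate $v(S,f)$ to $v(S)$.

Let $S_i$ be the set of players preceding $i$ in a uniformly random permutation of $N$, and let $\mathbb E$ denote the average over this permutation. The Shapley value of $i$ is

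$$\phi_i=\mathbb E[v(S_i+i)-v(S_i)].$$

These values are nonnegative and sum to $v(N)$.

> **The SEVB Mechanism (Zhao et al. 2019)**
>
> On reports $f'$, the team $\pi_N^{f'}$ executes the tasks.
>
> - If $i$ is assigned and takes time $e$, she receives
> $$\mathbb E\big[p(\pi^{f'}_{S_i+i},(\delta_e,f'_{-i}))-v(S_i,f')\big],$$
> where $\delta_e$ is the point mass at $e$.
> - If the task of $i$ goes to $j\ne i$, then $i$ is given the distribution $f'_j$ and receives
> $$\mathbb E\big[v(S_i+i,(f'_j,f'_{-i}))-v(S_i,f')\big].$$

Given $f$, let $u_i(g)$ be the expected reward of $i$ when her true distribution is $f_i$, she reports $g$, and the others report $f_{-i}$. Her reward does not involve the others' realized times, so it does not matter whether their reports are true.

**Definition 1.** SEVB is *incentive compatible* on a type space $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_n$ if $u_i(g)\le u_i(f_i)$ for all $f\in\mathcal F$, $i\in N$ and $g\in\mathcal F_i$.

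The two forms of the standing assumption are as follows.

**Definition 2.** A profile $f$ satisfies

- *ranking* if $\phi_w\ge\phi_j$, and
- *dominance* if $v(S+w)\ge v(S+j)$ for all $S\subseteq N$,

in each case for every assigned player $w\in\pi_N^f$ and every $j$ in her group.

It suffices to check dominance for sets $S$ disjoint from the group. Indeed, a team in $S+j$ either lies in $S$ or consists of $j$ and players of other groups. Dominance holds, for instance, if each assigned player is stochastically fastest in her group. It implies ranking by Equation (2) in the appendix.

## The Failure of the Ranking Condition

This section explains why the theorem is stated with dominance. The proof of the theorem does not depend on it.

**Example 1.** Take the groups $\{1,2\}$ and $\{3,4\}$, and let $d=3$. Players 1 and 4 always take time 2. Player 3 takes time 1 or 3, each with probability $1/2$. Player 2 takes time 1 with probability $y$, and time 3 otherwise. She has the two types $y=2/5$ and $y=4/5$, while everyone else has a single type. The four teams have values

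$$v(\{1,3\})=\tfrac12,\qquad v(\{1,4\})=0,\qquad v(\{2,3\})=\tfrac y2,\qquad v(\{2,4\})=y.$$

Ranking holds on the whole type space:

| $y$ | assigned team | $120\,(\phi_1,\phi_2,\phi_3,\phi_4)$ |
|---|---|---|
| $2/5$ | $\{1,3\}$ | $(16,14,20,10)$ |
| $4/5$ | $\{2,4\}$ | $(11,37,19,29)$ |

**Question 1.** Is SEVB incentive compatible on this type space?

It is not. Let the true type of player 2 be $y=2/5$. The table lists the expected amount credited to her for each predecessor set. The sets $\emptyset$ and $\{1\}$ give zero under both reports.

| $S_2$ | permutations | report $2/5$ | report $4/5$ |
|---|---|---|---|
| $\{3\}$ | 2 | $5/10$ | $2/10$ |
| $\{4\}$ | 2 | $0$ | $4/10$ |
| $\{3,4\}$ | 2 | $5/10$ | $4/10$ |
| $\{1,3\}$ | 2 | $0$ | $0$ |
| $\{1,4\}$ | 2 | $0$ | $4/10$ |
| $\{1,3,4\}$ | 6 | $0$ | $-1/10$ |

The truthful report earns $10/120$, and the misreport earns $11/120$. Dominance fails at the true profile, because player 1 is assigned although $v(\{1,4\})<v(\{2,4\})$.

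## Truthfulness under Dominance

We now prove the main theorem of Zhao et al.

**Theorem 1.** *If $f$ satisfies dominance, then $u_i(g)\le u_i(f_i)$ for every player $i$ and every distribution $g$. In particular, SEVB is incentive compatible on every type space whose profiles satisfy dominance.*

Nothing is required of the profile produced by the misreport. For $j$ in the group of $i$, possibly $j=i$, define

$$M_i(j)=\mathbb E[v(S_i+j)-v(S_i)].\tag{1}$$

This is the average contribution that $j$ would make in the position of $i$.

**Lemma 1.** *Let $f$ be any profile. If $i$ reports $g$ and her task goes to $j$, then $u_i(g)\le M_i(j)$. Equality holds if $g=f_i$.*

*Proof.* Put $f'=(g,f_{-i})$ and fix a value $S$ of $S_i$. Since $i\notin S$, the term subtracted in either payment rule is $v(S)$. It remains to compare the first term with $v(S+j)$.

If $j=i$, averaging over her time $e\sim f_i$ turns the first term into $p(\pi^{f'}_{S+i},f)$. This is at most $v(S+i)$ by the definition of $v$, with equality when $f'=f$.

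If $j\ne i$, the first term is computed with $i$ given the distribution $f_j$. No team contains both players. Replacing $i$ by $j$ therefore maps the teams in $S+i$ onto the teams in $S+j$ and preserves their success probabilities, whether or not $j\in S$. Hence the first term equals $v(S+j)$. ∎

*Proof of Theorem 1.* Let the task of $i$ go to $j$ when she reports $g$, and to $w$ when she reports $f_i$. Then

$$u_i(g)\le M_i(j)\le M_i(w)=u_i(f_i),$$

where the middle step is dominance and the other two are Lemma 1. ∎

Ranking alone still rules out several kinds of manipulation. The following supplement is proved in the appendix.

**Proposition 1.** *Let $f$ satisfy ranking, and let ties be broken by a fixed order on teams. Let $w$ receive the task of $i$ under $f$, and put $f'=(g,f_{-i})$. Then $u_i(g)\le u_i(f_i)$ in each of the following cases:*

1. *$i=w$;*
2. *$i\ne w$, and $i$ is still unassigned under $f'$;*
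3. *$i\ne w$, $i$ is assigned under $f'$, and she displaces $w$ everywhere, meaning that $w\notin\pi_S^{f'}$ whenever $i\in S$.*

Example 1 falls outside these cases. There, player 2 displaces player 1 in the grand coalition but not in $\{1,2,3\}$.

## The Total Reward

Lemma 1 also gives the cost of running the mechanism.

**Theorem 2.** *For every profile, the expected total reward of SEVB under truthful reports is at most*

$$\Big(1+\frac{n-m}{2}\Big)v(N).$$

*For fixed $m$ and $n\to\infty$, there are instances satisfying dominance with $v(N)=1$ and total reward $(1/2-o(1))n$.*

*Proof.* By Lemma 1, the assigned players receive their Shapley values in expectation, and these sum to at most $v(N)$. An unassigned player $i$ whose task goes to $w$ receives $M_i(w)$. The difference $v(S_i+w)-v(S_i)$ is at most $v(N)$, and it vanishes when $w$ precedes $i$. Thus $M_i(w)\le v(N)/2$, which proves the bound.

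For the second claim, let $d=m$. Call a player *fast* if she always takes time 1, and *slow* if she always takes time 2. The first group has one fast player $w$ and $n-1-(m-1)k$ slow players. Every other group has $k$ fast players. Then $v(N)=1$, and dominance holds because all assigned players are fast.

Each fast player is assigned or identical to an assigned member of her group, so she receives her Shapley value. These values sum to 1, since slow players add nothing to any coalition. A slow player $i$ receives $M_i(w)$. This is the probability that she precedes $w$ and follows at least one member of every other group. By the union bound, it is at least $\frac12-\frac{m-1}{k+1}$. Taking $k=\lfloor\sqrt n\rfloor$ completes the proof. ∎

Theorem 3 of Zhao et al. (2019) asserts the upper bound

$$\max_{\ell\ge1}\Big(1+(n-m-\ell+1)\sum_{t=1}^{\ell}\frac{t!\,(m-1)!}{(m+t)!}\Big)v(N).$$

The next example shows that this bound can fail, even under dominance.

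**Example 2.** Use the construction above with $m=3$, $k=2$ and $n=8$. By inclusion–exclusion, each of the three slow players receives $\frac12-\frac14-\frac14+\frac16=\frac16$. The total reward is therefore $3/2$. The expression being maximized above is

$$1+(6-\ell)\Big(\frac16-\frac1{(\ell+2)(\ell+3)}\Big).$$

It equals $17/12$ for $\ell=1$ and $22/15$ for $\ell=2$, and it is less than $1+3/6$ for $\ell\ge3$. All of these values are below $3/2$.

## Conclusion

Both payment rules of SEVB are governed by one quantity: the contribution that the recipient of a player's task would make in her position. Under dominance, the truthful report maximizes this quantity and attains it, which proves incentive compatibility. Ranking alone does not suffice. The same quantity gives a bound on the total reward that is asymptotically tight for a fixed number of tasks. We have not determined the exact worst-case total for each $n$ and $m$.

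## Appendix: Proofs

Put $c_s=s!\,(n-s-1)!/n!$. For distinct players $i$ and $j$, splitting the predecessor sets of $i$ according to whether they contain $j$ gives

$$\phi_i=\sum_{S\subseteq N\setminus\{i,j\}}\Big(c_{|S|}\big(v(S+i)-v(S)\big)+c_{|S|+1}\big(v(S+i+j)-v(S+j)\big)\Big).$$

Subtracting the same formula for $j$ gives the standard identity

$$\phi_i-\phi_j=\sum_{S\subseteq N\setminus\{i,j\}}(c_{|S|}+c_{|S|+1})\big(v(S+i)-v(S+j)\big).\tag{2}$$

*Proof of Proposition 1.* Let the task of $i$ go to $j$ under $f'$. By Lemma 1, $u_i(g)\le M_i(j)$ and $u_i(f_i)=M_i(w)$. So there is nothing to prove when $j=w$.

*Case 1.* Suppose that $j\ne i=w$. Predecessor sets containing $j$ contribute zero to (1), so

$$M_i(j)=\sum_{S\subseteq N\setminus\{i,j\}}c_{|S|}\big(v(S+j)-v(S)\big)\le\phi_j\le\phi_i=M_i(w).$$

The first inequality holds because the remaining terms of $\phi_j$ are nonnegative. The second is ranking.

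*Case 2.* Both $\pi_N^f$ and $\pi_N^{f'}$ avoid $i$, and her report does not affect the success probability of any team avoiding her. Each is therefore the first optimal team among those avoiding $i$. Hence $j=w$.

*Case 3.* For $S\subseteq N\setminus\{i,w\}$, both $\pi^{f'}_{S+i}$ and $\pi^{f'}_{S+w+i}$ lie in $S+i$. Their success probabilities under $f$ are thus at most $v(S+i)$, and

$$u_i(g)\le\sum_{S\subseteq N\setminus\{i,w\}}\Big(c_{|S|}\big(v(S+i)-v(S)\big)+c_{|S|+1}\big(v(S+i)-v(S+w)\big)\Big).$$

Now subtract $M_i(w)=\sum_{S\subseteq N\setminus\{i,w\}}c_{|S|}\big(v(S+w)-v(S)\big)$. Equation (2) and ranking give $u_i(g)-u_i(f_i)\le\phi_i-\phi_w\le0$. ∎
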